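# Step-size barriers for continuous explicit approximations of gradient dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discrete gradient schemes minimize smooth strongly convex functions for every step size, but they are implicit. We ask whether an explicit rule can do the same. The rule may evaluate derivatives up to any fixed order at $s$ adaptively chosen points per step, and combine them by arbitrary continuous formulas. If it retains only the iterate and is given no curvature bound, we prove that global asymptotic stability fails on some regularized logistic loss in one variable. We then let the rule know the smoothness constant $\ell$ and carry scalar states in a compact convex set. If it commutes with Euclidean motions, ignores additive constants, and the dimension exceeds $s$, then it either cycles or has an orbit with effective step at most $2s^2/\ell$, up to an arbitrarily small margin. Its worst-case error over smooth convex functions and initial states, after $K$ steps from distance $R$, is therefore asymptotically at least $\ell R^2/(8s^2K)$. This bound is exact for $s=1$ and tight within an absolute factor for every $s$.**

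***Index Terms*—Optimization; Nonlinear systems; Discrete gradients; Lower bounds.**

## I. Introduction

The gradient dynamics $\dot x=-\nabla S(x)$ drives every initial condition to the minimizer of a strongly convex function, and its exact samples do so for any sampling period $\delta$. Gradient descent, its simplest digital implementation, requires $\delta\ell<2$, where $\ell$ bounds the curvature. Discrete gradient schemes [2], [3] remove this restriction, at the price of solving a nonlinear equation at each step.

Moreschini, Mattioni, Monaco and Normand-Cyrot [1] asked whether an explicit approximation of the sampled dynamics can keep convergence for all step sizes. By truncating the discrete gradient they obtained

$$x_{k+1}=x_k-\delta\Big(I+\frac\delta2\nabla^2S(x_k)\Big)^{-1}\nabla S(x_k),\tag{1}$$

which converges near a nondegenerate minimizer for each $\delta>0$. They proposed higher-order approximations as the next thing to study.

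Linear stability theory cannot decide how far this program can go. An explicit Runge–Kutta method with $s$ stages is stable on quadratics only if $\delta\ell\le2s^2$ [4]. However, (1) is stable on every convex quadratic for every $\delta$. Even without Hessians, nonlinear combinations of gradients escape the limit on quadratics [5].

Known impossibility results concern other settings. Wasilkowski [6] excluded globally convergent stationary iterations with linear information for zeros of analytic functions. McMullen [7] excluded generally convergent rational iterations for complex polynomials of degree at least four. Neither argument applies to convex minimization, where a little memory does give global convergence [8]. Arjevani and Shamir [9] proved that stationary linear methods cannot improve on the order $1/K$. Their model allows momentum, but not coefficients that depend on the observed data. The sharp results on step-size schedules [10], [11] also concern steps fixed in advance.

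We treat continuous nonlinear rules that use a bounded number of evaluation points per step, and prove two barriers.

- A rule with no state and no curvature bound cannot be globally asymptotically stable on all smooth strongly convex functions (Theorem 3.1). Thus no higher-order approximation of this kind achieves globally what [1] sought.
- For rules that commute with Euclidean motions and ignore additive constants, in dimension greater than $s$, the limit $2s^2/\ell$ holds on smooth convex functions (Theorem 3.2). This remains true with higher derivatives, and with a continuous step-size controller whose initial state ranges over a compact convex set. A rule can avoid cycles at larger nominal steps only by advancing more slowly than the flow.

Several ingredients have precedents. Our use of the second iterate of an interval map follows Coppel [12]. The slow orbits generalize the zigzag of steepest descent [13] and Hall's equilibria of step-size controllers [14]. Locally affine hard functions are a standard way to hide higher derivatives [15], and the Huber function is the known worst case for gradient descent [16]. The new ingredients are a corner hidden from two runs at once, and a fixed-point argument that produces a slow orbit for an arbitrary rule.

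Section II defines the methods and gives three interpolation lemmas. Section III proves the barriers, Section IV tests their sharpness on three examples, and Section V lists what remains open.

*Notation:* Objective functions are $C^\infty$ on $\mathbb R^n$. The class $\mathcal F_\ell$ consists of those with $0\preceq\nabla^2S\preceq\ell I$; they need not have a minimizer. We set $\mathcal F=\bigcup_\ell\mathcal F_\ell$, and $\mathcal C$ denotes the strongly convex members of $\mathcal F$. A minimizer is written $x_\star$, and $T_s$ is the Chebyshev polynomial of degree $s$.

## II. Recalls and Problem statement

The mean value discrete gradient scheme is

$$x_{k+1}-x_k=-\delta\int_0^1\nabla S\big(x_k+t(x_{k+1}-x_k)\big)\,dt.\tag{2}$$

Each step lowers $S$ by exactly $\|x_{k+1}-x_k\|^2/\delta$, and the scheme converges on $\mathcal C$ for every $\delta>0$ [3]. Linearizing the integrand gives (1).

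We allow far more general approximations. Fix an integer $p\ge1$ and write $jS(y)=(y,S(y),\nabla S(y),\dots,\nabla^pS(y))$ for the jet of $S$ at $y$.

*Definition 2.1:* A *method with $s$ stages* on a class of functions consists of a nonempty compact convex set $Z\subset\mathbb R^N$ and maps $Y_1,\dots,Y_s,U$. From $(x,z)\in\mathbb R^n\times Z$ it sets $y_1=x$ and computes

$$\omega_i=\big(jS(y_1),\dots,jS(y_i)\big),\qquad y_{i+1}=Y_i(z,\omega_i),\qquad 1\le i\le s.$$

It returns $x^+=y_{s+1}$ and $z^+=U(z,\omega_s)\in Z$. We call $y_1,\dots,y_s$ the *stage points* and $\omega_i$ the *records*. The maps are defined on the pairs $(z,\omega_i)$ that occur for functions of the class. They must be continuous, in the relative topology, at every pair with $\nabla S(x)\ne0$.

The method is *everywhere continuous* if continuity also holds when $\nabla S(x)=0$. It is *stateless* if $Z$ is a point, and we then write $x^+=\Phi_S(x)$.

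The maps may depend on $\delta$ and on the class, but they see $S$ only through the records. Two symmetries will be assumed where stated.

- **(T)** Translating $S$ and $x$ together translates $y_1,\dots,y_{s+1}$ and leaves $z^+$ unchanged. Adding a constant to $S$ changes neither.
- **(R)** Applying an orthogonal map to $S$ and $x$ applies it to $y_1,\dots,y_{s+1}$ and leaves $z^+$ unchanged.

Under (R) the state holds scalars, such as step sizes or curvature estimates, and cannot hold a momentum vector. Scheme (1) satisfies both symmetries. So do explicit Runge–Kutta, Taylor and Rosenbrock schemes, and any fixed number of Newton iterations on a quadrature of (2), wherever they are defined.

The problem is to decide whether such methods can share the behavior of (2) at large $\delta$. We need three ways of constructing functions with prescribed jets.

*Lemma 2.1:* Let $n=1$, $L,R\in\mathcal C$ and $a<b$, with
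$$L'(a)<\frac{R(b)-L(a)}{b-a}<R'(b).$$
Then some $f\in\mathcal C$ equals $L$ on $(-\infty,a]$ and $R$ on $[b,\infty)$.

*Proof:* We need a positive smooth $\psi=f''$ on $[a,b]$, equal to $L''$ near $a$ and to $R''$ near $b$, with
$$\int_a^b\psi=M_0:=R'(b)-L'(a),\qquad\int_a^b(b-t)\psi(t)\,dt=M_1:=R(b)-L(a)-L'(a)(b-a).$$
The hypothesis says $0<M_1<(b-a)M_0$. Take a positive smooth function with the required behavior near the endpoints. Choose its integral so small that the residual moments $\tilde M_0,\tilde M_1$ satisfy the same strict inequalities. Then add a narrow symmetric bump of mass $\tilde M_0$ centered at $b-\tilde M_1/\tilde M_0$. ◁

Let $\mathcal L\subset\mathcal C$ be the class of regularized logistic losses in one variable,

$$f(x)=c+\frac\mu2x^2+\sum_{i=1}^m w_i\log\big(1+e^{a_ix+b_i}\big),\qquad\mu>0,\quad w_i>0,$$

where $m$ is any positive integer and $c,a_i,b_i$ are real.

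*Lemma 2.2:* Let $n=1$. For every $f\in\mathcal C$ and every finite set $P$, some member of $\mathcal L$ has the same jets as $f$ on $P$.

*Proof:* We first show that $\mathcal L$ approximates $f$ in $C^p$ on any compact interval. Choose $0<\mu<\inf f''$ and cut off $f''-\mu$ smoothly outside a larger interval. Convolve with a narrow logistic density, replace the convolution by a Riemann sum, and integrate twice. This approximates $f$ up to an affine function. That function is supplied by the constant $c$ and by $\log(1+e^{ax+b})-b\to ax$ as $b\to\infty$.

Let $J$ be the linear map listing the derivatives of orders $0,\dots,p$ on $P$. The set $J(\mathcal C)$ is open, since small compactly supported perturbations remain in $\mathcal C$. The set $J(\mathcal L)$ is convex and its closure contains $J(\mathcal C)$. A convex set in finite dimension contains the interior of its closure, so $J(\mathcal C)\subset J(\mathcal L)$. ◁

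*Lemma 2.3:* Let $0\preceq A\preceq\ell'I$ with $0<\ell'<\ell$, and let $P\subset\mathbb R^n$ be such that $AP$ is finite. There is $W\in\mathcal F_\ell$, depending on $x$ only through $Ax$, with $\min W=W(0)=0$, that coincides near each $y\in P$ with the tangent affine function of $\frac12x^\top Ax$ at $y$.

*Proof:* There is a smooth $\varphi$ on $[0,\infty)$ that vanishes near $0$, equals $\rho^2/2$ for $\rho\ge1$, and satisfies $0\le\varphi''\le\ell/\ell'$. To construct it, let $\varphi''$ vanish on $[0,\tau]$ and rise to $1$ on $[\tau,2\tau]$. The conditions $\varphi'(1)=1$ and $\varphi(1)=1/2$ then fail by $O(\tau)$. Correct them by adding to $\varphi''$ two fixed bumps in $(1/2,1)$, with distinct centers and coefficients $O(\tau)$, and take $\tau$ small.

Put $B=A^{1/2}$ and $\chi(v)=\frac12\|v\|^2-\varphi(\|v\|)$, which is smooth and supported in the unit ball. Add $0$ to $P$. The set $BP$ is finite, so the closed balls of some radius $r>0$ about its points are disjoint. Define
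$$W(x)=\tfrac12\|Bx\|^2-\sum_{w\in BP}r^2\chi\big((Bx-w)/r\big).$$
Where $\|Bx-w\|\le r$, this is the required tangent function plus $r^2\varphi(\|Bx-w\|/r)$. The Hessian of $\varphi(\|\cdot\|)$ has eigenvalues $\varphi''(\rho)$ and $\varphi'(\rho)/\rho$, both in $[0,\ell/\ell']$. Hence $0\preceq\nabla^2W\preceq(\ell/\ell')A$ everywhere. Finally, $W$ is convex and vanishes near $0$, so its minimum is $0$. ◁

## III. Main results

### A. No stateless method converges for all step sizes

The first barrier needs no symmetry and no consistency with the flow.

*Theorem 3.1:* Let $n=1$ and consider any stateless method on $\mathcal C$, with any $s$ and $p$. There is $f\in\mathcal L$ whose minimizer is not a globally asymptotically stable equilibrium of $\Phi_f$. If the method is everywhere continuous, there is $f\in\mathcal L$ with an orbit that does not converge to the minimizer.

*Proof:* The map $\Phi_f$ is continuous away from $x_\star$. It is also continuous at $x_\star$ if that point is a stable equilibrium, or if the method is everywhere continuous. Both claims therefore follow if we refute this hypothesis: *for each $f\in\mathcal L$, the map $\Phi_f$ is continuous on $\mathbb R$ and all its orbits converge to $x_\star$.*

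*Step 1: the direction of motion.* Let $f\in\mathcal L$ and $k\in\{1,2\}$. The function $\Phi_f^k(x)-x$ has no zero on $(x_\star,\infty)$, since a zero would be a periodic point. It cannot be positive throughout, since the orbits of $\Phi_f^k$ would then move away from $x_\star$. The same argument applies on the left. Thus $\Phi_f(x_\star)=x_\star$ and

$$\big(\Phi_f^k(x)-x\big)f'(x)<0\qquad(x\ne x_\star,\ k=1,2).\tag{3}$$

Two steps involve finitely many jets. By Lemma 2.2, (3) extends to every $f\in\mathcal C$.

*Step 2: a corner hidden from both sides.* Using only (3) with $k=1$, we construct $f\in\mathcal C$ and $a<b$ such that

$$f'(a)<0<f'(b),\qquad\Phi_f(a)>b,\qquad\Phi_f(b)<a.\tag{4}$$

A *corner* is a triple $(b,L,R)$ with $L,R\in\mathcal C$, $L(b)=R(b)$ and $L'(b)<0<R'(b)$. Its *left run* is one step started at $b$, with stage points $y\le b$ answered by $jL(y)$ and points $y>b$ by $jR(y)$. Its *right run* is the same, except that $b$ itself is answered by $jR(b)$.

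Lemma 2.1 joins $L$ to $R$ across either $[b,b+\eta]$ or $[b-\eta,b]$. By induction on the stages, for small $\eta$ the left run is a true run on the first joined function, and the right run is a true run on the second. Both runs are therefore well defined. By (3), the left run ends to the right of $b$ and the right run ends to its left.

Let $y_1,\dots,y_{s+1}$ be the points of the left run. Assign to the corner the word in $\{0,1\}^s$ whose $i$th letter is $1$ exactly when $y_i\ne b$. **Fix a corner whose word is lexicographically largest.**

Choose $r>0$ so that all stage points $y_i\ne b$ satisfy $|y_i-b|>2r$. Let $\zeta$ be a smooth function equal to $1$ near $b$ and supported in $(b-r,b+r)$. Put
$$a=b-\eta,\qquad R_\eta=R+\big(L(a)-R(a)\big)\zeta.$$
For small $\eta>0$, the triple $(a,L,R_\eta)$ is a corner. Denote the points of its left run by $y_i^\eta$. We claim that $y_i^\eta\to y_i$ as $\eta\to0$, and that $y_i^\eta=a$ for small $\eta$ whenever $i\le s$ and $y_i=b$.

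The claim holds for $i=1$. Suppose it holds up to $i$. Each of the first $i$ points is then answered by the same function, $L$ or $R$, in both runs. The records converge, and continuity gives $y^\eta_{i+1}\to y_{i+1}$. The first $i$ letters of the two words also agree for small $\eta$. If $i+1\le s$, $y_{i+1}=b$ and $y_{i+1}^\eta\ne a$, the new word would be larger, which is impossible. This proves the claim.

Now join $L$ to $R$ across $[a,b]$ to obtain $f$. For small $\eta$, every stage point $y_i^\eta$ lies in $(-\infty,a]\cup(b+r,\infty)$, where its answer is a jet of $f$. Hence $\Phi_f(a)=y_{s+1}^\eta>b$. The right run of the original corner does not depend on $\eta$, so for small $\eta$ it has no stage point in $(a,b)$ and ends to the left of $a$. It is thus the run of $f$ from $b$, and $\Phi_f(b)<a$. This proves (4).

*Step 3: the contradiction.* Conditions (4) involve finitely many jets, so we may take $f\in\mathcal L$. We have $\Phi_f(x_\star)=x_\star>a$ and $\Phi_f(b)<a$. Some $t\in(x_\star,b)$ therefore satisfies $\Phi_f(t)=a$. Then $\Phi_f^2(t)>b>t$, contrary to (3). ◁

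Suppose that $\delta$ enters a scheme only through the product $\delta S$, as it does in (1) and (2). Apply the theorem at $\delta=1$ to obtain $f$. For **every** $\delta\ge\sup f''$, the scheme then fails on the logistic loss $f/\delta$, whose curvature is at most $1$.

The theorem extends to $n\ge2$ under (R). Take a unit vector $e$ and add the squared distance from the line $\mathbb Re$ to $f(e^\top x)$. Reflection through that line preserves this strongly convex function, so the method restricts to a one-dimensional method on the line.

For methods that use only derivatives, failure occurs on an open set of initial conditions, in every dimension and without (R).

*Corollary 3.1:* Consider an everywhere continuous stateless method on $\mathcal F$ that satisfies (T) and does not depend on the function values in its records. There are $S\in\mathcal F$ with a minimizer and a nonempty open set of initial points from which $S(x_k)\not\to\min S$.

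*Proof:* On functions $S(x)=f(e^\top x)$, property (T) makes $e^\top x_k$ evolve by a one-dimensional method of the same kind. So let $n=1$.

Given $f\in\mathcal C$ and a finite set $P$, enlarge $P$ so that $f'$ takes both signs on it. Mollify the maximum of the tangents at the points of $P$ with a narrow symmetric kernel. The result $\hat f\in\mathcal F$ has a minimizer and coincides near each point of $P$ with the tangent there. Consequently, answering all derivatives of order at least two by zero defines an everywhere continuous method $\Psi_f$ on $\mathcal C$.

Suppose $\Psi_f^2(x)=x$ and $f'(x)\ne0$ for some pair $(f,x)$. Let $P$ contain the stage points of these two steps. On $\hat f$, a small shift of $x$ leaves all observed derivatives unchanged and shifts all stage points equally. This gives an interval of periodic points that are not minimizers, as required. Assume from now on that no such pair exists.

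Let $d_\pm$ be the displacements of the method on the functions $x\mapsto\pm x$. If $d_+\ge0$, all large initial points fail on a function of $\mathcal F$ that has a minimizer and slope $1$ on a half-line. The case $d_-\le0$ is symmetric.

It remains to exclude $d_+<0<d_-$. For $f(x)=x+\varepsilon x^2/2$ with small $\varepsilon>0$, continuity then gives $\Psi_f^k(0)<0$ for $k=1,2$. Any two pairs $(f,x)$ with $f'(x)>0$ are joined by interpolating $f$ and $x-x_\star$ linearly. Along this path $\Psi_f^k(x)-x$ is continuous and never zero, so it stays negative. The same reasoning applies where $f'(x)<0$. Thus $\Psi$ satisfies (3) on $\mathcal C$, and Steps 2 and 3 give a contradiction. ◁

### B. The effective step is limited to $2s^2/\ell$

A method that knows $\ell$, or that has a state, can protect itself by shortening its steps. We now measure how much shortening is unavoidable.

Say that $S$ has *constant slope* $\gamma\ne0$ if $S(x+t\gamma)=S(x)+t\|\gamma\|^2$ for all $x$ and $t$. On such a function, the *effective step* of a move from $x$ to $x^+$ is
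$$h=-\gamma^\top(x^+-x)/\|\gamma\|^2 .$$
It is the time that the flow needs to make the same progress along $-\gamma$. For the exact sampled dynamics, and for (1) and (2), it always equals $\delta$.

*Theorem 3.2:* Let $n\ge s+1$, and consider a method with $s$ stages on $\mathcal F_\ell$ that satisfies (T) and (R). For every $\bar h>2s^2/\ell$ there are $S\in\mathcal F_\ell$ and an initial pair $(x_0,z_0)$ such that one of the following holds.

1. $S$ has a minimizer, but the orbit has period at most two and contains no stationary point.
2. $S$ has constant slope, and every move of the orbit has the same effective step $h\le\bar h$.

*Proof:* Put $\ell'=2s^2/\bar h<\ell$.

*Step 1: hiding the higher derivatives.* Let $0\preceq A\preceq\ell'I$, $g\ne0$ and $z\in Z$. Run one step from $0$, answering with the values and gradients of $g^\top x+\frac12x^\top Ax$ and with zero for all higher derivatives. We call this the *masked step*.

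By Lemma 2.3 and induction on the stages, each of its records occurs for a function $g^\top x+W(x)$ in $\mathcal F_\ell$. Its displacement $d(A,g,z)$ and new state $V(A,g,z)$ are therefore well defined and continuous in $(A,g,z)$. By (R), for every orthogonal $Q$ commuting with $A$,

$$d(A,Qg,z)=Qd(A,g,z),\qquad V(A,Qg,z)=V(A,g,z),\tag{5}$$

and the stage points are transformed by $Q$ as well.

Let $E_i=\operatorname{span}\{g,Ag,\dots,A^{i-1}g\}$, with $E_0=\{0\}$. If $y_1,\dots,y_i\in E_{i-1}$, all vectors in the record $\omega_i$ lie in $E_i$. The orthogonal map equal to $I$ on $E_i$ and to $-I$ on its complement fixes this record. By (R) it fixes $y_{i+1}$, so $y_{i+1}\in E_i$. It follows that

$$d(A,g,z)=-\pi(A)g\tag{6}$$

for some polynomial $\pi$ of degree less than $s$, depending on $(A,g,z)$.

*Step 2: a polynomial bound.* Let $0<\lambda_1<\dots<\lambda_s=\ell'$ be the extremal points of $T_s(1-2\lambda/\ell')$ in $(0,\ell']$, so that its value at $\lambda_j$ is $(-1)^j$. We use the following classical form of Markov's inequality. If $\deg\pi<s$, then

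$$|1-\lambda_j\pi(\lambda_j)|\le1\ \text{ for all } j\quad\Longrightarrow\quad\pi(0)\le\bar h.\tag{7}$$

Indeed, Lagrange interpolation gives $\pi(0)=\sum_jc_j\pi(\lambda_j)$, where $c_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ has sign $(-1)^{j-1}$. Under the constraints $0\le\pi(\lambda_j)\le2/\lambda_j$, the sum is largest for $\pi(\lambda)=(1-T_s(1-2\lambda/\ell'))/\lambda$. Its value at $0$ is $2s^2/\ell'=\bar h$.

*Step 3: a fixed point.* We work in coordinates indexed by $0,\dots,s$, and set all other entries of $A$ and $g$ to zero. Let
$$\Delta=\Big\{u\in\mathbb R^s:\ u_j\ge0,\ \ \sigma:=\sum_ju_j\le2\Big\}.$$
For $u\in\Delta$ put $t=\min\{1,2-\sigma\}$ and
$$A=t\operatorname{diag}(0,\lambda_1,\dots,\lambda_s),\qquad g=\begin{cases}(1-\sigma,\ u),&\sigma\le1,\\(0,\ u/\sigma),&\sigma\ge1.\end{cases}$$
As $\sigma$ grows, the gradient first leaves the flat coordinate, and then the curvature decreases to zero. The vector $g$ never vanishes.

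With $d=d(A,g,z)$, measure the growth of the $j$th gradient component, $1\le j\le s$, by
$$\alpha_j(u,z)=\frac{|g_j+t\lambda_jd_j|-g_j}{t}\quad(t>0),\qquad\alpha_j(u,z)=\lambda_jd_j\quad(t=0).$$
Always $|\alpha_j|\le\lambda_j|d_j|$, and $d_j=0$ when $g_j=0$, by (6). Hence $\alpha_j$ vanishes and is continuous wherever $u_j=0$. Near a point with $t=0$ and $g_j>0$, it equals $\lambda_jd_j$. So $\alpha$ is continuous on $\Delta\times Z$.

Let $\Pi$ be the Euclidean projection onto $\Delta$, and let $\eta>0$. By Brouwer's theorem, the map
$$(u,z)\mapsto\big(\Pi(u+\alpha(u,z)+\eta\mathbf 1),\ V(A,g,z)\big)$$
has a fixed point. There $\alpha+\eta\mathbf 1$ lies in the normal cone of $\Delta$, which means
$$\alpha_j+\eta=\nu-m_j,\qquad\nu,m_j\ge0,\qquad m_ju_j=0,\qquad\nu(2-\sigma)=0.$$
We draw three conclusions.

- For every $j$, $\alpha_j\ge-\eta$. This follows from $m_j=0$ if $u_j>0$, and from $\alpha_j=0$ otherwise.
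- If $\sigma<2$, then $\nu=0$, so $\alpha_j=-\eta$ for every $j$. In particular, every $u_j$ is positive.
- If $\sigma<1$, then $t=1$ and $(|1-\lambda_j\pi(\lambda_j)|-1)g_j=-\eta$ for every $j$. By (7), $-d_0\le\bar hg_0$.

Let $\eta\to0$ along a sequence on which the fixed points converge. At the limit, $V(A,g,z)=z$ and $\alpha\ge0$. Moreover, $\alpha=0$ if $\sigma<2$, and $-d_0\le\bar hg_0$ if $\sigma<1$.

Let $\gamma$ be the projection of $g$ onto $\ker A$. We claim that

$$g+Ad=Qg,\qquad\gamma^\top d=-h\|\gamma\|^2\quad\text{with }h\le\bar h,\tag{8}$$

for a diagonal matrix $Q$ of signs that is the identity on $\ker A$. If $\sigma<2$, the first identity restates $\alpha=0$. The second follows from the bound on $d_0$ when $\sigma<1$, and is trivial when $1\le\sigma<2$, since then $\gamma=0$. If $\sigma=2$, then $A=0$, $\gamma=g$ and $d=-hg$. In this case $\alpha\ge0$ forces $h\le0$, and we take $Q=I$.

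*Step 4: the orbit.* Let $q(x)=\gamma^\top x+\frac12x^\top Ax$. Take $z_0=z$ and any $x_0$ with $\nabla q(x_0)=g$. By (T), (5) and (8), successive masked steps on $q$ satisfy
$$\nabla q(x_k)=Q^kg,\qquad z_k=z,\qquad x_{k+1}-x_k=Q^kd.$$
Their stage points are $x_k+Q^kv_i$ for fixed vectors $v_1,\dots,v_s$. Since $Q^2=I$, the images of all these points under $A$ take at most $2s$ values, independent of the choice of $x_0$.

Lemma 2.3 therefore gives a single function $S(x)=\gamma^\top x+W(x)$ in $\mathcal F_\ell$ on which the true method follows this orbit forever. If $\gamma\ne0$, this is the second alternative. If $\gamma=0$, then $S=W$ has a minimizer and the gradients $Q^kg$ are nonzero. The vector $x_2-x_0$ lies in the range of $A$, by (6), and $A(x_2-x_0)=0$. Thus $x_2=x_0$, which is the first alternative. ◁

To state the consequences, define the worst-case error after $K$ steps by
$$e_K=\sup\frac{S(x_K)-S(x_\star)}{\|x_0-x_\star\|^2},$$
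where the supremum is over $S\in\mathcal F_\ell$, its minimizers $x_\star$, points $x_0\ne x_\star$ and states $z_0\in Z$.

*Corollary 3.2:* Under the hypotheses of Theorem 3.2:

(a) Suppose that the effective step always equals $\delta$ on functions of constant slope, and that $S(x_k)\to\min S$ from every initial pair whenever $S\in\mathcal F_\ell$ has a minimizer. Then $\delta\ell\le2s^2$.

(b) Without these further assumptions,

$$\liminf_{K\to\infty}Ke_K\ge\frac{\ell}{8s^2}.\tag{9}$$

*Proof:* In (a), the first alternative is excluded, so $\delta\le\bar h$ for every $\bar h>2s^2/\ell$.

For (b), fix such an $\bar h$. In the first alternative, $e_K$ is bounded away from zero and (9) follows. In the second, use the construction of Step 4 and put $\xi(x)=\gamma^\top x/\|\gamma\|$. Choose a smooth even function $f$ with $f(0)=0$, $0\le f''\le\ell$ and $f(\xi)=\|\gamma\|\xi-c$ for all large $\xi$. Since $\gamma\in\ker A$, the function $\tilde S(x)=f(\xi(x))+W(x)$ belongs to $\mathcal F_\ell$. It has minimum $0$ at the origin.

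Start from $x_0=2K\bar h\gamma+A^\dagger g$, where $A^\dagger$ is the pseudoinverse. The orbit of Step 4 satisfies $\xi(x_k)\ge K\bar h\|\gamma\|$ for $k\le K$, and its stage points stay within a fixed distance of the iterates. For large $K$, the first $K$ steps thus take place where $\tilde S=S-c$, and they are also steps on $\tilde S$. Since $W\ge0$,
$$e_K\ge\frac{K\bar h\|\gamma\|^2-c}{4K^2\bar h^2\|\gamma\|^2+\|A^\dagger g\|^2}.$$
Hence $\liminf Ke_K\ge1/(4\bar h)$. Let $\bar h$ decrease to $2s^2/\ell$. ◁

By part (a), a convergent method of this kind that keeps pace with (2) along constant slopes needs at least $\sqrt{\delta\ell/2}$ evaluation points per step, whatever order of derivatives it uses.

## IV. Examples

### A. The approximate discrete gradient scheme

For (1), the threshold can be computed. Let $0<\mu<\ell$ and $\mu I\preceq\nabla^2S\preceq\ell I$. The displacement $d$ satisfies $\nabla S(x)=-(\delta^{-1}I+\frac12\nabla^2S(x))d$, so
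$$S(x+d)-S(x)\le-\Big(\frac1\delta-\frac{\ell-\mu}2\Big)\|d\|^2,\qquad\|\nabla S(x)\|\le\Big(\frac1\delta+\frac\ell2\Big)\|d\|.$$
The scheme therefore converges globally and linearly if $\delta(\ell-\mu)<2$.

If $\delta(\ell-\mu)>2$, choose an even function with $\mu\le f''\le\ell$, with $f''=\mu$ near $\pm1$, and with $f'(1)=\mu+2/\delta$. Then (1) exchanges $1$ and $-1$. Its derivative at both points is $(2-\delta\mu)/(2+\delta\mu)$, so the cycle is attracting.

Replacing $f$ by $\varepsilon^2f(x/\varepsilon)$ moves the cycle to $\pm\varepsilon$ without changing $\mu$ or $\ell$. In this regime, the radius of the ball of convergence in [1, Theorem 3.1] has no positive lower bound in terms of $\mu$, $\ell$ and $\delta$.

### B. One scalar state restores convergence

Theorem 3.1 needs statelessness, as a continuous variant of the usual backtracking rule shows. Take $Z=[0,\delta]$. If $g=\nabla S(x)$ vanishes, do nothing. Otherwise put
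$$\rho=\frac{g^\top\nabla S(x-zg)}{\|g\|^2},\qquad\theta=\min\{1,\max\{0,4\rho-2\}\},$$
$$x^+=x-z\max\{\rho,0\}\,g,\qquad z^+=(1-\theta)\frac z2+\theta\delta.$$
For $S\in\mathcal F_\ell$ we have $1-z\ell\le\rho\le1$. Convexity gives $S(x^+)\le S(x)-z\max\{\rho,0\}^2\|g\|^2$.

Always $z^+\ge z/2$, and $z^+=\delta$ when $z\le1/(4\ell)$. After one step, therefore, $z\ge\underline z:=\min\{\delta,1/(8\ell)\}$. A step with $\rho\le1/2$ halves $z$ and requires $z\ge1/(2\ell)$, so only boundedly many such steps can be consecutive. Each of the other steps lowers $S$ by at least $\underline z\|g\|^2/4$.

This two-stage method converges linearly on every $S\in\mathcal C$, for all $\delta$ and all initial pairs, without knowing $\ell$. It remains subject to (9).

### C. Sharpness of the rate

For gradient descent with $0<\delta\ell<2$, the bound
$$e_K\le\frac\ell2\max\Big\{\frac1{2K\delta\ell+1},\ (1-\delta\ell)^{2K}\Big\}$$
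was conjectured in [16] and proved in [17]. It gives $\limsup Ke_K\le1/(4\delta)$, which tends to $\ell/8$ as $\delta\ell\to2$. Thus (9) is exact for $s=1$.

For general $s$, let one step consist of $s$ iterations of Nesterov's method [18], started afresh from $x$. With $u_0=v_0=x$, $t_0=0$ and $t_i=\frac12\big(1+\sqrt{1+4t_{i-1}^2}\big)$, set
$$y_i=\Big(1-\frac1{t_i}\Big)u_{i-1}+\frac{v_{i-1}}{t_i},\qquad u_i=y_i-\frac{\nabla S(y_i)}\ell,\qquad v_i=v_{i-1}-\frac{t_i\nabla S(y_i)}\ell,$$
and $x^+=u_s$. This is a stateless method with $s$ stages satisfying (T) and (R).

The standard estimate for this method says that, for every $w$, the quantity $t_i^2(S(u_i)-S(w))+\frac\ell2\|v_i-w\|^2$ is nonincreasing in $i$. Since $t_s\ge(s+1)/2$,
$$S(x^+)\le S(w)+C\|x-w\|^2,\qquad C=\frac{2\ell}{(s+1)^2}.$$
Taking $w=x_\star$ in the same estimate gives $\|v_i-x_\star\|\le\|x-x_\star\|$. The point $x^+$ is a convex combination of the $v_i$, so all iterates stay within $R=\|x_0-x_\star\|$ of $x_\star$.

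At step $k$, take $w=x_k+\theta_k(x_\star-x_k)$ with $\theta_k=2/(k+2)$. The gaps $G_k=S(x_k)-S(x_\star)$ then satisfy $G_{k+1}\le(1-\theta_k)G_k+C\theta_k^2R^2$. Induction yields $G_K\le4CR^2/(K+2)$ for $K\ge1$. Hence $Ke_K\le8\ell/(s+1)^2$, and (9) is tight within a factor of $64$ for every $s$.

## V. Conclusions

Global stability for all step sizes does not survive any continuous stateless approximation of the discrete gradient that uses boundedly many evaluation points and no curvature bound. One scalar state restores convergence. Under (T) and (R), however, and in dimension greater than $s$, neither continuous states in a compact convex set nor higher derivatives lift the worst-case effective step above $2s^2/\ell$ without creating cycles.

The proofs use continuity throughout and do not cover rules with discontinuous branching. Theorem 3.2 takes the worst initial state, so it does not cover a state started at a prescribed value and used as a clock. It does not cover momentum either. We leave open whether Theorem 3.1 extends to semialgebraic rules with branching, and what the exact constant in (9) is for $s\ge2$.
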